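# The Trade-off between Robustness and Resolution for Nonlinear Time-Frequency Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synchrosqueezing and related nonlinear methods draw sharper time-frequency pictures than a spectrogram, and they are more sensitive to perturbations. This trade-off has been studied for particular methods and particular signal models. It has not been clear how much of it is unavoidable.

This paper determines the trade-off, up to one logarithm, over all nonnegative time-frequency distributions of signals in $L^2(\mathbb R^n)$. Robustness is measured by the Lipschitz constant $L$ from $L^2$ to total variation. A distribution has resolution $\epsilon$ if, for every signal, it predicts the output norm of every $C^m$ time-frequency mask up to a fixed relative error and an absolute error $\epsilon$. Here $m\ge2$ is an integer. For a large wave number $N$ and $N^{-1}\lesssim\epsilon\lesssim N^{-1/2}$, we prove that the least possible $L$ lies between constant multiples of $\Lambda$ and $\Lambda\log N$, where $\Lambda=\max\{1,N^{-1}\epsilon^{-1-1/m}\}$. Nonnegative quadratic distributions cannot resolve below the order $N^{-1/2}$, whereas a nonlinear one reaches $N^{-m/(m+1)}$ with $L=O(\log N)$. No signal model or separation condition is assumed. The construction proves attainability and is not a fast algorithm.

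**Keywords.** Time-frequency distributions, synchrosqueezed transforms, robustness, uncertainty principle, Lipschitz selection, nilpotent groups.

**AMS subject classifications:** 42C15, 65T99 and 94A12.

## 1 Introduction

### 1.1 Problem statement

A time-frequency distribution is meant to show where the energy of a signal lies. For a superposition of wave-like components

$$f(x)=\sum_{k=1}^K\alpha_k(x)e^{2\pi iN\phi_k(x)},\qquad x\in\mathbb R^n,\tag{1}$$

the energy should appear on the ridges traced by the local wave vectors $N\nabla\phi_k(x)$. A spectrogram with a balanced window blurs each ridge to a width of order $N^{1/2}$. In return it is very robust: a small relative change of the signal alters only a comparably small fraction of the picture, however large $N$ is.

Nonlinear methods give thinner ridges, but a thin ridge is easily moved off its original position. We ask how thin the ridges can be at a prescribed level of robustness. Every nonlinear method is allowed to compete. Since real data need not have the form (1), we require the method to work for every signal of finite energy.

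### 1.2 Synchrosqueezed transforms

Reassignment [2] and synchrosqueezing [10] move the energy of a linear transform toward locally estimated frequencies. Higher order versions [17] and chirplet versions [8] handle fast modulation and crossing ridges. Stability under perturbations and noise is studied in [7, 20, 21], and interference between close components in [6]. Other nonlinear approaches adapt the kernel to the signal [3], chain chirplets together [5], or impose positivity and exact marginals [9].

Our starting point is the work of Yang and Ying [22]. They analyze synchrosqueezed wave packet transforms with a scaling parameter $s\in(1/2,1)$, find that tuning $s$ exchanges robustness for accuracy, and leave the optimal balance open. Their guarantees concern well-separated components. For perturbations of size $N^{-o(1)}$, the bounds of their Theorem 2.11 locate a frequency no better than $N^{1/2-o(1)}$, which is essentially the width of a spectrogram ridge. This raises three questions.

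1. Does the trade-off belong to synchrosqueezing, or must every method obey one?
2. Can a method be polynomially sharper than a spectrogram and nearly as robust?
3. Can this be done without assumptions on the number or geometry of the components?

We show that every method obeys a trade-off, and that the last two answers are yes. Let $m\ge2$ be the smoothness of the curves to be resolved, $\Omega=N\epsilon$ the ridge width, and $L$ the Lipschitz constant, all in the sense of Section 2. Up to a logarithmic factor in $L$, the optimal distributions satisfy

$$\Omega^{m+1}L^m\simeq N\qquad\text{for }1\lesssim\Omega\lesssim N^{1/(m+1)}.\tag{2}$$

### 1.3 Significance of this work

The results cited above concern specified procedures. We know of no earlier result that determines the best Lipschitz constant at a given resolution over all procedures. By (2), robustness does not force the width $N^{1/2}$. A logarithmic loss of robustness already permits the width $N^{1/(m+1)}$, and any further polynomial gain has a polynomial cost.

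The main difficulty is attainability. Nearby signals may be concentrated on different curves, and a robust method has to draw almost the same picture for all of them. We prove that all signals in a small ball share a common core that is compatible with every local mask at once. The masks do not commute, but they nearly generate a nilpotent Lie algebra, and the core is an average over the corresponding group.

Several ideas are borrowed. Smoothing along noncommuting flows and passing to a free nilpotent group come from Hörmander [14] and Rothschild and Stein [19]. Related interpolation estimates for group representations are due to Pesenson [18]. To select a core stably we use the exponential mechanism [15] with a depth score, as in the conversion of robust estimators into private ones [1, 13]. Our bound for quadratic distributions is a variant of an uncertainty relation of Busch and Pearson [4] and is included for comparison.

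### 1.4 Organization

Section 2 defines robustness and resolution and states the main theorem. Section 3 constructs a nearly optimal distribution. Section 4 applies it to perturbed superpositions of wave-like components, and Section 5 concludes. The proofs are in Appendices A to C.

## 2 Robustness and resolution

### 2.1 The definition of robustness and resolution

Let $h=1/(2\pi N)$. A point $z=(x,\xi)\in\mathbb R^{2n}$ stands for the position $x$ and the wave vector $N\xi$. We use the wave packets

$$w_z(y)=\gamma(y-x)e^{i\xi\cdot(y-x)/h},\qquad\gamma(y)=(\pi h)^{-n/4}e^{-|y|^2/2h}.$$

The $L^2$ norm is denoted by $\|\cdot\|$.

**Definition 2.1.** The wave packet transform of $f$, and the output of a mask $g$ defined on $\mathbb R^{2n}$, are

$$W_f(z)=(2\pi h)^{-n/2}\langle f,w_z\rangle,\qquad M_gf=(2\pi h)^{-n/2}\int g(z)W_f(z)w_z\,dz.$$

We recall some standard facts [12]. Let $X$ be multiplication by the position variable and let $P=-ih\nabla$.

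- The map $f\mapsto W_f$ is an isometry, $M_1=I$, and $|\langle w_z,w_{z'}\rangle|=e^{-|z-z'|^2/4h}$.
- If $g$ is affine, then $M_g=g(X,P)$. If $g$ depends only on $x$, then $M_g$ is multiplication by $g*\gamma^2$.
- If $g=e^{ik\cdot z}$, then $M_g=e^{-h|k|^2/4}U_k$, where $U_k=e^{ik\cdot(X,P)}$. Moreover $U_kU_l=e^{ih[k,l]/2}U_{k+l}$, where $[k,l]$ is the symplectic form.
- $W_{U_kf}$ is a translate of $W_f$ by a vector of length $h|k|$, times a unimodular function independent of $f$.

**Definition 2.2.** A *distribution* is any map $f\mapsto\mu_f$ from $L^2(\mathbb R^n)$ to finite nonnegative Borel measures on $\mathbb R^{2n}$. It is *quadratic* if $\mu_f(B)=\langle E(B)f,f\rangle$ for a positive operator-valued measure $E$. It is *$L$-robust* if

$$\|\mu_f-\mu_{f'}\|_{TV}\le L(\|f\|+\|f'\|)\|f-f'\|\qquad\text{for all }f,f'.$$

Here $\|\cdot\|_{TV}$ is the $L^1$ norm when densities exist.

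If $\mu_f$ describes the energy of $f$ faithfully, then $\int g^2d\mu_f$ should predict the energy passed by the mask $g$. Fix an integer $m\ge2$ and a tolerance $\kappa\in(0,1)$, which may be arbitrarily small. Let $\|g\|_{C^m}$ be the largest supremum norm of the derivatives of $g$ of orders $0$ to $m$.

**Definition 2.3.** A distribution has *resolution $\epsilon$* if, for all $f$ and all real $g$ with $\|g\|_{C^m}<\infty$,

$$\Big|\|g\|_{L^2(\mu_f)}-\|M_gf\|\Big|\le\kappa\|M_gf\|+\epsilon\|g\|_{C^m}\|f\|.\tag{3}$$

When $g$ measures displacement from a ridge, (3) compares the width of the picture with the width of the signal itself. Because (3) is two-sided, it limits both blurring and artificial sharpening.

### 2.2 Analysis of the trade-off

Unless stated otherwise, all constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on $n$, $m$ and $\kappa$. We always assume that $h$ is smaller than such a constant.

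**Theorem 2.4.** *There are constants $c,C>0$ such that the following statements hold whenever $Ch\le\epsilon\le h^{1/2}$, with*

$$\Lambda=\max\{1,\ h\epsilon^{-1-1/m}\}.$$

*(i) Every $L$-robust distribution of resolution $\epsilon$ satisfies $L\ge c\Lambda$.*

*(ii) There is a distribution of resolution $\epsilon$ that is $L$-robust with $L\le C\Lambda\log(1/h)$. It is covariant under time-frequency shifts, and $\mu_{af}=|a|^2\mu_f$ for $a\in\mathbb C$.*

The next theorem explains the two ends of the range of $\epsilon$.

**Theorem 2.5.** *(i) Every distribution of resolution $\epsilon$ satisfies $\epsilon\gtrsim h$.*

*(ii) Every quadratic distribution of resolution $\epsilon$ satisfies $\epsilon\gtrsim h^{1/2}$. The spectrogram $|W_f|^2dz$ is $1$-robust and has resolution $O(h^{1/2})$.*

Part (ii) of Theorem 2.4 is the subject of Section 3. Part (i) needs only signals with one component, on which masks act as follows.

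**Lemma 2.6.** *Let $f=\alpha e^{i\phi/h}$, where $\alpha\in C_c^2$, $\phi\in C^3$ is real, and $\nabla^2\phi,\nabla^3\phi$ are bounded. Then*

$$\|M_gf-g(\cdot,\nabla\phi)f\|\lesssim h\|g\|_{C^2}.$$

*The constant also depends on $\alpha$ and on the bounds for $\nabla^2\phi$ and $\nabla^3\phi$.*

## 3 The stable squeezed distribution (SSD)

### 3.1 The definition of the SSD

Fix $h\le\epsilon\le h^{1/2}$ and set $r=\epsilon^{1/m}$. Then

$$h^{1/2}\le r\le h^{1/(2m)},\qquad\Lambda=\max\{1,h/(\epsilon r)\}\le h^{-1/2}.\tag{4}$$

We first work in a cell of size $r$ around the origin. Let $\chi$ be the probability density proportional to $e^{-|z|/r}$. Let $\mathcal H$ be the completion of $L^2(\mathbb R^n)$ in the Hilbert norm

$$\|f\|_\chi^2=\int|W_f|^2\chi\,dz.$$

Bounded masks act on $\mathcal H$ with norm $O(\|g\|_\infty)$, by (7) below.

Let $\mathcal V$ be the space of real trigonometric polynomials on $\mathbb R^{2n}$ with frequencies $k\in\mathbb Z^{2n}$, $|k|_1\le m$, and let $p=\dim\mathcal V$. Each $f\in\mathcal H$ defines a quadratic form on $\mathcal V$,

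$$G_f(g)=\|M_gf\|_\chi^2.$$

We compare nonnegative forms by the metric

$$D(G,G')=\sup_{0\ne g\in\mathcal V}\left|\log\frac{G(g)+\epsilon^2\|g\|_\infty^2}{G'(g)+\epsilon^2\|g\|_\infty^2}\right|.$$

Adding the same nonnegative form to $G$ and $G'$ does not increase $D(G,G')$.

The first ingredient is a squeezing step, for which no robustness is claimed.

**Lemma 3.1.** *For each Schwartz function $e$ there is a nonnegative measure $\sigma_e$ on $[-\pi,\pi)^{2n}$, of mass $\|e\|_\chi^2$, such that*

$$\Big|\|g\|_{L^2(\sigma_e)}-G_e(g)^{1/2}\Big|\lesssim h\|g\|_\infty\|e\|_\chi\qquad(g\in\mathcal V).$$

We will approximate $G_f$ by a sum $G_{e_1}+\dots+G_{e_J}$ and squeeze each term. Later terms depend more sensitively on $f$ but carry less mass.

Let $\theta_1>0$ be a small constant, chosen in Appendix B.4, and put

$$\theta_{k+1}=\theta_k^{3/2},\qquad\delta_k=\theta_k/\Lambda,\qquad\rho_k=\theta_k^{7/8}/\Lambda,\qquad\rho_0=2.$$

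Let $J$ be the first index with $\theta_J\le h^2$. Then $\theta_J\ge h^3$ and $J\lesssim\log\log(1/h)$. With $C_1$ the constant of Lemma 3.4 below, set

$$t_k=\sum_{j\le k}\Big(C_1\big(\log(1/\theta_j)\big)^{-1/2}+h\Big),\qquad t_0=0.$$

The forms $G_e$ with $\|e\|_\chi\le\rho_{k-1}$ lie in a bounded subset of a space of fixed dimension. Taking an $h^3$-net gives a set $\mathcal D_k$ of at most $h^{-O(1)}$ Schwartz functions of norm at most $\rho_{k-1}$ such that

$$\|e\|_\chi\le\rho_{k-1}\quad\Longrightarrow\quad D(G_e,G_{e'})\le h\ \text{ for some }e'\in\mathcal D_k.\tag{5}$$

Let $\lambda=2\log(h^{-4}\max_k|\mathcal D_k|)$, so that $\lambda\lesssim\log(1/h)$.

For $e_j\in\mathcal D_j$, let $Y_k(e_1,\dots,e_k)$ be the set of $f'\in\mathcal H$ such that

$$D\Big(G_{f'},\ \sum_{j\le k}G_{e_j}+G_e\Big)\le t_k\quad\text{for some }e\in\mathcal H\text{ with }\|e\|_\chi\le\rho_k.$$

The *depth* of $f$ in this set is

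$$d_k(f;e_1,\dots,e_k)=\min\big\{1,\ \delta_k^{-1}\operatorname{dist}\big(f,\mathcal H\setminus Y_k(e_1,\dots,e_k)\big)\big\}.$$

**Definition 3.2.** For $\|f\|_\chi=1$, draw $e_1,\dots,e_J$ in turn, choosing $e_k\in\mathcal D_k$ with probability proportional to $\exp(\lambda d_k(f;e_1,\dots,e_k))$. Define

$$\nu_f=\mathbb E\sum_{k=1}^J\sigma_{e_k},$$

and extend this to $\mathcal H$ by $\nu_{af}=a^2\nu_f$ for $a\ge0$. For $f\in L^2$ and $b\in\mathbb R^{2n}$, let $f_b$ be the time-frequency shift of $f$ by $-b$, so that $|W_{f_b}(z)|=|W_f(z+b)|$. The SSD of $f$ is the measure

$$\mu_f(B)=\int\nu_{f_b}(B-b)\,db.$$

The random draws only specify averaging weights, so the SSD is deterministic.

### 3.2 Analysis of the SSD

**Theorem 3.3.** *For $h\le\epsilon\le h^{1/2}$, the SSD has resolution $O(\epsilon)$ and is $L$-robust with $L\lesssim\Lambda\log(1/h)$. It is covariant under time-frequency shifts, and $\mu_{af}=|a|^2\mu_f$.*

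The proof must show that a candidate of full depth is available at each step. This comes from the following lemma.

**Lemma 3.4 (Common core).** *There are constants $\theta_0,C_1>0$ with the following property. If $\|f\|_\chi=1$ and $h^3\le\theta\le\theta_0$, there is $u\in\mathcal H$ such that every $f'$ with $\|f'-f\|_\chi\le\theta/\Lambda$ satisfies*

$$\|f'-u\|_\chi\le\theta^{7/8}/\Lambda,\qquad D\big(G_{f'},\,G_u+G_{f'-u}\big)\le C_1\big(\log(1/\theta)\big)^{-1/2}.$$

Thus every signal in the ball splits into the same core and a small remainder, and the two parts are almost orthogonal after any mask in $\mathcal V$. Commuting masks would allow us to obtain $u$ from a joint spectral cutoff. The next lemma replaces that cutoff.

**Lemma 3.5 (Joint smoothing).** *Let $A_j=M_{g_j}$, $1\le j\le p$, where $g_j\in\mathcal V$ and $\|g_j\|_\infty\le r/h$. Define*

$$\omega(v)=\sum_{j=1}^p\inf_{v_j\in\mathcal H}\big(\|v-v_j\|_\chi+\|A_jv_j\|_\chi\big).$$

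*There is an operator $S$ on $\mathcal H$ of norm $O(1)$ such that, for all $v,i,j$,*

*(i) $\|v-Sv\|_\chi+\|A_jSv\|_\chi+\|A_iA_jSv\|_\chi\lesssim\omega(v)+h^6\|v\|_\chi$;*

*(ii) $\|v-Sv\|_\chi\lesssim\big\|\sum_jA_j^2v\big\|_\chi+h^6\|v\|_\chi$.*

In $\omega(v)$, each mask may use its own approximation $v_j$. Part (i) produces one approximation that serves all the masks.

## 4 Superpositions of wave-like components

We return to (1) and write $f_k=\alpha_ke^{2\pi iN\phi_k}$. The components may cross or touch. Closeness to their ridges is measured by

$$\Delta(x,\xi)=\prod_{k=1}^K\min\{1,|\xi-\nabla\phi_k(x)|\}.$$

Where the vectors $\nabla\phi_k(x)$ are a fixed distance apart, $\Delta$ is comparable to the distance to the nearest ridge, capped at one.

**Theorem 4.1.** *Suppose that $\alpha_k\in C_c^2$ and that the real phases $\phi_k\in C^{m+1}$ have bounded derivatives of orders $2$ to $m+1$. Let $\mu$, $\epsilon$ and $L$ be as in Theorem 2.4(ii). The following statements hold, with constants that also depend on $K$, the $\alpha_k$ and the $\phi_k$.*

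*(i) For real $g$ with $\|g\|_{C^m}\le1$, let $F=\sum_kg(\cdot,\nabla\phi_k)f_k$. Then*

$$\Big|\|g\|_{L^2(\mu_f)}-\|F\|\Big|\le\kappa\|F\|+O(\epsilon).$$

*(ii) For every perturbation $e$ with $\|e\|\le1$ and every $R\ge1$,*

$$\mu_{f+e}\big(\{\Delta\ge R\epsilon\}\big)\lesssim R^{-2}+L\|e\|.$$

Take $\epsilon=h^{m/(m+1)}$, so that $L\lesssim\log N$. An arbitrary perturbation of size $o(1/\log N)$ then changes a vanishing amount of the picture. Away from crossings the ridges keep a frequency width of order $N^{1/(m+1)}$. The distribution is not told $K$ or the locations of the crossings.

## 5 Conclusion

For each integer $m\ge2$ and each fixed relative tolerance, we have found the best robustness at each resolution, up to a factor $\log N$. The result holds in every dimension and for all signals of finite energy.

We do not know whether the logarithm is necessary, or whether the relative tolerance can be removed. The depths in Definition 3.2 involve optimization over signals, and finding a fast transform with the same guarantees remains open. Finally, our optimality statements concern worst-case perturbations in $L^2$. They do not determine the best performance under random noise.

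## A Proofs of the results in Section 2

Definition 2.1 gives the pointwise bound

$$|W_{M_gf}(z)|\le(2\pi h)^{-n}\int e^{-|z-z'|^2/4h}|g(z')W_f(z')|\,dz'.\tag{6}$$

If a positive weight $\eta$ satisfies $\eta(z)\le e^{2|z-z'|/\sqrt h}\eta(z')$, then (6) and Young's inequality give

$$\int|W_{M_gf}|^2\eta\lesssim\int|g|^2|W_f|^2\eta.\tag{7}$$

We use these bounds for bounded $g$, and for $g$ of linear growth when $|z|W_f\in L^2$.

### A.1 Proof of Lemma 2.6

*Proof.* Let $\|g\|_{C^2}=1$ and $g^*(x)=g(x,\nabla\phi(x))$. Then $\|g^*\|_{C^2}\lesssim1$, and $M_{g^*}$ is multiplication by $g^*+O(h)$. After subtracting $g^*$ we may assume that $g$ vanishes on the graph of $\nabla\phi$.

The affine Taylor polynomial of $g$ at $(x,\nabla\phi(x))$ then has the form

$$\ell_x(y,\xi)=a_x\cdot\big(\xi-\nabla\phi(x)-\nabla^2\phi(x)(y-x)\big),\qquad|a_x|\lesssim1.$$

Hence $|M_{\ell_x}f(y)|\lesssim h|\nabla\alpha(y)|+|y-x|^2|\alpha(y)|$. Plancherel's theorem in $\xi$ gives

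$$\iint|W_{M_{\ell_x}f}(x,\xi)|^2d\xi\,dx=\iint|M_{\ell_x}f(y)|^2\gamma(y-x)^2dy\,dx\lesssim h^2.$$

For $z=(x,\xi)$ and $z'=(x',\xi')$ we have

$$|(g-\ell_x)(z')|\lesssim|z-z'|^2+|\xi'-\nabla\phi(x')|^2.$$

By (6) and Young's inequality, it remains to prove

$$\int|\xi-\nabla\phi(x)|^4|W_f|^2dz\lesssim h^2.$$

For fixed $x$, the integral in $\xi$ is the squared norm of $|P-\nabla\phi(x)|^2\big(f\gamma(\cdot-x)\big)$. By differentiation, this function is $O\big((h+|y-x|^2)\gamma(y-x)\big)$, and it vanishes outside the support of $\alpha$. Integrating in $y$ and $x$ finishes the proof. ∎

### A.2 Proof of Theorem 2.4

*Proof.* Part (ii) is Theorem 3.3, applied with a small constant multiple of $\epsilon$.

For (i), taking $g=1$ in (3) shows that

$$\mu_f(\mathbb R^{2n})\simeq\|f\|^2.\tag{8}$$

Comparison with the zero signal gives $L\gtrsim1$.

Fix $\alpha\in C_c^\infty$ with $\|\alpha\|=1$. Let $R\ge1$ be a constant to be chosen, and define $\tau$ by $\tau^m=R\epsilon$. Put

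$$f_0=\alpha e^{ix_1/h},\qquad f_1=f_0\,e^{i\tau^{m+1}\sin(x_1/\tau)/h}.$$

Then $\|f_0-f_1\|\le\tau^{m+1}/h$. Consider the masks

$$\psi=\tau^m\cos(x_1/\tau),\qquad g_0=\sin(\xi_1-1),\qquad g_1=g_0-\sin\psi.$$

For small $h$ their $C^m$ norms are bounded independently of $R$. Since $g_j$ vanishes on the ridge of $f_j$, Lemma 2.6 and (3) give

$$\|g_j\|_{L^2(\mu_{f_j})}\le C_0\epsilon\qquad(j=0,1),$$

with $C_0$ independent of $R$.

The operator $M_\psi$ is multiplication by $e^{-h/4\tau^2}\psi$. We have $\tau^2\ge h$, and $\|\alpha\cos(x_1/\tau)\|\to2^{-1/2}$ as $\tau\to0$. Therefore $\|M_\psi f_0\|\ge R\epsilon/2$ for small $h$. Using $|\sin\psi|\ge|\psi|/2$ and (3), and enlarging $C_0$, we get

$$\|g_0-g_1\|_{L^2(\mu_{f_0})}\ge(1-\kappa)R\epsilon/4-C_0\epsilon.$$

Let $q=\min\{|g_1|,R\epsilon\}$. Since $|g_0-g_1|\le R\epsilon$, we have $q\ge|g_0-g_1|-|g_0|$. For a sufficiently large constant $R$ it follows that

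$$\|q\|_{L^2(\mu_{f_0})}\ge(1-\kappa)R\epsilon/5,\qquad\|q\|_{L^2(\mu_{f_1})}\le(1-\kappa)R\epsilon/10.$$

Testing against $q^2/(R\epsilon)^2\in[0,1]$ gives $\|\mu_{f_0}-\mu_{f_1}\|_{TV}\gtrsim1$. Thus $L\gtrsim h/\tau^{m+1}\simeq h\epsilon^{-1-1/m}$. ∎

### A.3 Proof of Theorem 2.5

*Proof.* In both lower bounds we may assume $\epsilon\le h^{1/2}$, so (8) holds.

(i) Choose a unit vector $f$ with $\|P_1f\|\le h^2$. The masks $g=\sin\xi_1$ and $g'=\cos\xi_1-e^{-h/4}$ satisfy

$$M_g=e^{-h/4}\sin P_1,\qquad M_{g'}=e^{-h/4}(\cos P_1-I).$$

Both outputs therefore have norm at most $h^2$. On the other hand, $g^2+g'^2=|e^{i\xi_1}-e^{-h/4}|^2\gtrsim h^2$ everywhere. By (3) and (8), $h\lesssim h^2+\epsilon$.

(ii) Naimark's dilation theorem gives $E=T^*\Pi T$, where $\Pi$ is projection-valued and $T$ is bounded. With $\hat g=\int g\,d\Pi$, we have $\|g\|_{L^2(\mu_f)}=\|\hat gTf\|$. By (8), $\|Tf\|\simeq\|f\|$.

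Let $g$ be $g_1=\sin x_1$ or $g_2=\sin\xi_1$. Split the Gaussian packet as $w_0=\sum_jv_j$, with $v_j$ in the spectral subspace of $M_g$ for $[j\epsilon,(j+1)\epsilon)$. Applying (3) to $g-j\epsilon$ gives

$$\|(\hat gT-TM_g)v_j\|\lesssim\epsilon\|v_j\|.$$

Let $R=h^{1/2}/\epsilon\ge1$. Since $\|M_gw_0\|\lesssim h^{1/2}$, we have $\sum_j(R^2+j^2)\|v_j\|^2\lesssim R^2$. The Cauchy–Schwarz inequality then gives $\sum_j\|v_j\|\lesssim R^{1/2}$, and so

$$\|\hat gTw_0-TM_gw_0\|\lesssim(h/R)^{1/2}.$$

Up to $O(h^{3/2})$, we have $M_{g_1}w_0=X_1w_0$ and $M_{g_2}w_0=P_1w_0=iX_1w_0$. The self-adjoint operators $\hat g_1,\hat g_2$ commute, so $\langle\hat g_1Tw_0,\hat g_2Tw_0\rangle$ is real. Taking imaginary parts yields

$$h\simeq\|TX_1w_0\|^2\lesssim hR^{-1/2}+h^2.$$

Hence $R\lesssim1$.

The spectrogram is $1$-robust by the Cauchy–Schwarz inequality. Finally, $W_{M_gf}-gW_f$ obeys (6) with $g(z')-g(z)$ in place of $g(z')$, so its norm is $O(h^{1/2}\|g\|_{C^1}\|f\|)$. ∎

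## B Proofs of the results in Section 3

### B.1 Proof of Lemma 3.1

*Proof.* Assume $e\ne0$. For $y\in\mathbb R^{2n}$, let $\eta_y$ be the probability density proportional to $e^{-|z-y|/\sqrt h}$. By (4), the weight $\chi\eta_y$ is admissible in (7). Define

$$q_y(g)=\int|W_{M_ge}|^2\chi\eta_y,\qquad R_y=\int|z-y|^4|W_e|^2\chi\eta_y.$$

On real affine functions, $q_y$ is a nonnegative quadratic form with $q_y(1)>0$. It therefore determines a possibly degenerate Gaussian measure $\sigma_y$ of mass $q_y(1)$ with $\int\ell^2d\sigma_y=q_y(\ell)$ for all real affine $\ell$. Its center is a local average of the usual reassignment points.

By (7) and the Cauchy–Schwarz inequality,

$$\int|z-y|^2d\sigma_y\lesssim\big(q_y(1)R_y\big)^{1/2}.$$

The fourth moment of a Gaussian probability measure is at most three times the square of its second moment. Thus $\int|z-y|^4d\sigma_y\lesssim R_y$.

Let $g\in\mathcal V$ with $\|g\|_\infty=1$, and let $\ell$ be its affine Taylor polynomial at $y$. Then $|g-\ell|\lesssim|z-y|^2$. By the last bound and (7), both $\|g\|_{L^2(\sigma_y)}$ and $q_y(g)^{1/2}$ are within $O(R_y^{1/2})$ of $q_y(\ell)^{1/2}$. Moreover,

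$$\int q_y(g)\,dy=G_e(g),\qquad\int R_y\,dy\lesssim h^2\|e\|_\chi^2.$$

The triangle inequality in $L^2(dy)$ proves the estimate for the measure $\int\sigma_y\,dy$, whose mass is $\|e\|_\chi^2$. Let $\sigma_e$ be its image under reduction modulo $2\pi$ in each coordinate. This does not change integrals of periodic functions. ∎

### B.2 Proof of Lemma 3.5

*Proof.* All norms and adjoints in this proof refer to $\mathcal H$.

**Step 1: commutators.** A translation by $O(h)$ multiplies $\chi$ by $1+O(h/r)$. For bounded $k$ this gives $U_k^*U_k=I+O(h/r)$, and hence $U_k^*=U_{-k}+O(h/r)$. So every real trigonometric polynomial $g$ of bounded degree satisfies

$$\|M_g-M_g^*\|\lesssim(h/r)\|g\|_\infty.\tag{9}$$

The product rule for the $U_k$ shows that, for two such polynomials, $[iM_g,iM_{g'}]=iM_{g''}$. Here $g''$ is again a real trigonometric polynomial of bounded degree, and $\|g''\|_\infty\lesssim h\|g\|_\infty\|g'\|_\infty$.

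Let $\varrho$ be the Lie homomorphism from the free real Lie algebra on $Z_1,\dots,Z_p$ to operators on $\mathcal H$, with $\varrho(Z_j)=iA_j$. Put $s=16m$. For every bracket $Y$ of length $k\le s(s+1)$, we obtain

$$\|\varrho(Y)\|\lesssim r^k/h,\qquad\|\varrho(Y)+\varrho(Y)^*\|\lesssim r^{k-1}\le1.\tag{10}$$

By (4), the first bound is $O(h^7)$ when $k>s$.

**Step 2: an approximate representation.** Let $\mathfrak g$ be the span of the brackets of length at most $s$. Discarding longer brackets makes it a nilpotent Lie algebra, and the Baker–Campbell–Hausdorff formula makes it a group. Write $Z_j$ and $\widetilde Z_j$ for the left- and right-invariant vector fields of the generators. Both preserve Lebesgue measure.

For $x\in\mathfrak g$ define $\pi(x)=e^{\varrho(x)}$. All estimates below are uniform on fixed compact subsets of $\mathfrak g$. By the second bound in (10), $\|e^{t\varrho(x)}\|\lesssim1$ for bounded $t$. The derivative of $\pi$ in the direction $y$ is

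$$\partial_y\pi(x)=\pi(x)\int_0^1e^{-t\varrho(x)}\varrho(y)e^{t\varrho(x)}dt.$$

Expand the integrand in $t$ through order $s-1$. The remainder is $O(\|\varrho(\operatorname{ad}_x^sy)\|)=O(h^7)$, with brackets taken in the free Lie algebra. Discarding brackets longer than $s$ in the other terms also costs $O(h^7)$. Therefore

$$\partial_y\pi(x)=\pi(x)\varrho(\Theta_xy)+O(h^7),\qquad\Theta_x=\sum_{k<s}\frac{(-\operatorname{ad}_x)^k}{(k+1)!},$$

where $\Theta_x$ is computed in $\mathfrak g$. The left-invariant field $Z_j$ at $x$ is the vector $\Theta_x^{-1}Z_j$. Together with the same calculation on the other side, this gives

$$Z_j\pi=\pi\,iA_j+O(h^7),\qquad\widetilde Z_j\pi=iA_j\pi+O(h^7).\tag{11}$$

**Step 3: the operator $S$.** We use two classical facts about this group.

- By Chow's theorem [16, Chapter 2] and dilation, each element of a given compact set is a product of boundedly many factors $\exp(tZ_j)$ with bounded $t$.
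- The operator $\mathcal L=\sum_jZ_j^2$ has a fundamental solution $\Gamma$ that is smooth away from the origin and homogeneous of degree $2-Q$, where $Q>2$ is the homogeneous dimension [11, Theorem 2.1]. In particular, $\Gamma$ and the $Z_j\Gamma$ are locally integrable.

Multiply $\Gamma$ by a smooth compactly supported function equal to one near the origin, and call the result $\Gamma_0$. Then

$$\mathcal L\Gamma_0=\delta_0-\psi,\qquad\psi\in C_c^\infty,\qquad\int\psi=1,\tag{12}$$

where $\delta_0$ is the Dirac mass. Write $\pi[\varphi]=\int\varphi(x)\pi(x)\,dx$ and set $S=\pi[\psi]$. Its norm is $O(1)$.

**Step 4: proof of (i).** Integrating the first identity in (11) gives

$$\pi\big(x\exp(tZ_j)\big)=\pi(x)e^{itA_j}+O(h^7).$$

For bounded $t$ and any $v_j$,

$$\|e^{itA_j}v-v\|\lesssim\|v-v_j\|+\|A_jv_j\|.$$

Chow's theorem and a telescoping sum now show that

$$\|\pi(x)v-v\|\lesssim\omega(v)+h^7\|v\|\qquad(x\in\operatorname{supp}\psi).\tag{13}$$

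Since $\int\psi=1$, this bounds $v-Sv$.

The second identity in (11), integration by parts and $\|A_i\|\lesssim h^{-1}$ give

$$iA_jS=-\pi[\widetilde Z_j\psi]+O(h^7),\qquad-A_iA_jS=\pi[\widetilde Z_i\widetilde Z_j\psi]+O(h^6).$$

Both kernels have integral zero. When these operators act on $v$, we may thus replace $\pi(x)v$ by $\pi(x)v-v$ and apply (13).

**Step 5: proof of (ii).** Pair (12) with the smooth function $\pi$ and use (11) twice:

$$\begin{aligned}I-S&=-\sum_j\int Z_j\Gamma_0\;Z_j\pi\,dx\\&=-\sum_j\pi[Z_j\Gamma_0]\,iA_j+O(h^7)\\&=-\pi[\Gamma_0]\sum_jA_j^2+O(h^6).\end{aligned}$$

Since $\|\pi[\Gamma_0]\|\lesssim1$, this proves (ii). ∎

### B.3 Proof of Lemma 3.4

*Proof.* Norms and adjoints again refer to $\mathcal H$. Put $\delta=\theta/\Lambda\ge h^4$ and $\eta=(\log(1/\theta))^{-1/2}$. The errors $h^6$ in Lemma 3.5 are $O(\eta\delta)$ and are absorbed below.

**Step 1: reduction to $p$ masks.** Let

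$$\mathcal K=\big\{g\in\mathcal V:\ G_{f'}(g)+\epsilon^2\|g\|_\infty^2\le1\text{ for some }f'\text{ with }\|f'-f\|\le\delta\big\}.$$

This set is bounded and contains a neighborhood of zero. Choose $g_1,\dots,g_p\in\mathcal K$ whose determinant has at least half the supremal absolute value. By Cramer's rule, every $g\in\mathcal K$ is a linear combination of them with coefficients in $[-2,2]$.

Let $B_j=M_{g_j}$. We have $\|g_j\|_\infty\le1/\epsilon$, so (9) gives $\|B_j-B_j^*\|\lesssim\Lambda$. For each $j$ there is $f_j$ with $\|f_j-f\|\le\delta$ and $\|B_jf_j\|\le1$.

If $\delta\le\tau\le1/\Lambda$, then $\|\tau g_j\|_\infty\le r/h$. Lemma 3.5 therefore applies to $A_j=\tau B_j$, and $\omega(f)\lesssim\tau$. The resulting operator $S_\tau$ satisfies

$$\|f-S_\tau f\|\lesssim\tau,\qquad\|B_jS_\tau f\|\lesssim1,\qquad\|B_i^*B_jS_\tau f\|\lesssim1/\tau.\tag{14}$$

In the last bound, replacing $B_i$ by $B_i^*$ costs $O(\Lambda)=O(1/\tau)$.

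**Step 2: a scale where the first bound improves.** Put $H=\sum_jB_j^*B_j$ and

$$\Phi(\tau)=\min_v\Big(\sum_j\|B_jv\|^2+\tau^{-2}\|f-v\|^2\Big).$$

The minimizer is $v_\tau=(I+\tau^2H)^{-1}f$, and

$$-\tau\Phi'(\tau)=2\tau^{-2}\|f-v_\tau\|^2.$$

Testing with $v=S_\delta f$ shows that $\Phi(\delta)\lesssim1$. Hence

$$\int_\delta^\infty\frac{\|f-v_\tau\|^2}{\tau^2}\,\frac{d\tau}{\tau}\lesssim1.$$

The interval $[\theta^{15/16}/\Lambda,\ \theta^{7/8}/\Lambda]$ has logarithmic length $\eta^{-2}/16$. It therefore contains a point $\tau$ with $\|f-v_\tau\|\lesssim\eta\tau$. Fix this $\tau$.

We have $\tau^2Hv_\tau=f-v_\tau$ and $\|B_jv_\tau\|^2\le\Phi(\delta)\lesssim1$. Since $\tau\Lambda\le\theta^{7/8}\lesssim\eta$,

$$\Big\|\tau^2\sum_jB_j^2v_\tau\Big\|\lesssim\eta\tau+\tau^2\Lambda\lesssim\eta\tau.$$

Set $u=S_\tau f$. By Lemma 3.5(ii),

$$\|f-u\|\le\|(I-S_\tau)(f-v_\tau)\|+\|(I-S_\tau)v_\tau\|\lesssim\eta\tau.$$

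**Step 3: almost orthogonality.** Let $\|f'-f\|\le\delta$. Since $\delta/\tau\le\theta^{1/16}\lesssim\eta$, we have $\|f'-u\|\lesssim\eta\tau$. For small $\theta_0$ this is at most $\theta^{7/8}/\Lambda$.

Normalize a nonzero $g\in\mathcal V$ so that $G_{f'}(g)+\epsilon^2\|g\|_\infty^2=1$. Then $g\in\mathcal K$, so Step 1 and (14) give $\|M_g^*M_gu\|\lesssim1/\tau$. Therefore

$$|G_{f'}(g)-G_u(g)-G_{f'-u}(g)|\le2\|M_g^*M_gu\|\,\|f'-u\|\lesssim\eta.$$

For small $\theta_0$ this is the required bound on $D$. ∎

### B.4 Proof of Theorem 3.3

*Proof.* The numbers $(\log(1/\theta_j))^{-1/2}$ decrease geometrically. Choose the constant $\theta_1\le\theta_0$ so that

$$\theta_1^{5/16}<\tfrac12,\qquad C_1\sum_{j\ge1}\big(\log(1/\theta_j)\big)^{-1/2}\le\kappa/2.$$

Then $\rho_k<\delta_{k-1}/2$ for $k\ge2$, $\sum_k\rho_{k-1}^2\lesssim1$, and $t_J\le\kappa/2+Jh$.

**Step 1: deep candidates exist.** Let $\|f\|_\chi=1$. We claim that if $k=1$, or if $d_{k-1}\ge1/2$, then some $e_k\in\mathcal D_k$ has $d_k=1$.

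Let $u$ be the core from Lemma 3.4 with $\theta=\theta_k$, so that $\|u-f\|_\chi\le\rho_k$. There is $e$ with

$$\|e\|_\chi\le\rho_{k-1},\qquad D\Big(G_u,\sum_{j<k}G_{e_j}+G_e\Big)\le t_{k-1}.$$

For $k=1$ take $e=u$. For $k\ge2$, the inequality $\rho_k<\delta_{k-1}/2$ puts $u$ in $Y_{k-1}$, which supplies $e$.

Choose $e_k$ approximating $e$ as in (5). If $\|f'-f\|_\chi\le\delta_k$, then Lemma 3.4 and the triangle inequality give

$$\|f'-u\|_\chi\le\rho_k,\qquad D\Big(G_{f'},\sum_{j\le k}G_{e_j}+G_{f'-u}\Big)\le t_k.$$

The whole ball thus lies in $Y_k$, which proves the claim.

**Step 2: local resolution.** When a candidate of depth one exists, the probability of drawing a depth below $1/2$ is at most $|\mathcal D_k|e^{-\lambda/2}\le h^4$. Hence $f\in Y_J$ with probability at least $1-Jh^4$.

A remainder of norm at most $\rho_J\le h^{7/4}$ has $G_e(g)\lesssim h^{3/2}\epsilon^2\|g\|_\infty^2$. On the exceptional event we still have $\sum_kG_{e_k}(g)\lesssim\|g\|_\infty^2$. Taking expectations gives, for small $h$,

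$$D\Big(G_f,\ \mathbb E\sum_kG_{e_k}\Big)\le t_J+O(h)\le\kappa.$$

By Lemma 3.1 and the triangle inequality in $\ell^2$, the quantity $\|g\|_{L^2(\nu_f)}$ is within $O(h\|g\|_\infty)$ of $(\mathbb E\sum_kG_{e_k}(g))^{1/2}$. Take square roots, use $e^{\kappa/2}\le1+\kappa$, and extend by homogeneity. For all $f\in\mathcal H$ and $g\in\mathcal V$ we obtain

$$\Big|\|g\|_{L^2(\nu_f)}-\|M_gf\|_\chi\Big|\le\kappa\|M_gf\|_\chi+O\big(\epsilon\|g\|_\infty\|f\|_\chi\big).\tag{15}$$

**Step 3: local robustness.** For fixed $e_1,\dots,e_k$, the depth $d_k$ is $\delta_k^{-1}$-Lipschitz in $f$. Differentiating the normalized exponential weights shows that a change of at most $t$ in every depth changes the probabilities by at most $2\lambda t$ in $\ell^1$.

For unit vectors $f,f'$, the two laws of $(e_1,\dots,e_k)$ therefore differ in $\ell^1$ by at most

$$2\lambda\sum_{j\le k}\delta_j^{-1}\|f-f'\|_\chi\lesssim\lambda\delta_k^{-1}\|f-f'\|_\chi.$$

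Each $\sigma_{e_k}$ has mass at most $\rho_{k-1}^2$, and

$$\sum_{k\le J}\frac{\rho_{k-1}^2}{\delta_k}=\frac{4\Lambda}{\theta_1}+\frac1\Lambda\sum_{k=2}^J\theta_{k-1}^{1/4}\lesssim\Lambda.$$

So $\nu$ is $O(\lambda\Lambda)$-Lipschitz on the unit sphere, where its mass is $O(1)$. By homogeneity, for all $f,f'\in\mathcal H$,

$$\|\nu_f-\nu_{f'}\|_{TV}\lesssim\lambda\Lambda(\|f\|_\chi+\|f'\|_\chi)\|f-f'\|_\chi.\tag{16}$$

**Step 4: global robustness.** By (16), the map $b\mapsto\nu_{f_b}$ is continuous. Since $\int\|f_b\|_\chi^2db=\|f\|^2$, the measure $\mu_f$ is well defined and finite. Integrating (16) in $b$ and using the Cauchy–Schwarz inequality gives $L\lesssim\Lambda\log(1/h)$.

The sets $Y_k$ are invariant under multiplication by unimodular constants, and so is $\nu$. Time-frequency shifts compose up to such constants. This proves the covariance and the scaling rule.

**Step 5: global resolution.** For $f\in L^2$, put

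$$E_b=\Big(\int|z|^{2m}|W_{f_b}|^2\chi\Big)^{1/2}+\epsilon\|f_b\|_\chi.$$

Because $\int|z|^{2m}\chi\lesssim r^{2m}=\epsilon^2$, we have $\int E_b^2\,db\lesssim\epsilon^2\|f\|^2$.

Consider all ordered products of $m$ factors chosen from the functions $\sin z_j$ and $1-\cos z_j$. They belong to $\mathcal V$ and are bounded by $|z|^m$. The sum of their squares is $\big(\sum_j4\sin^2(z_j/2)\big)^m$, which is comparable to $|z|^{2m}$ on $[-\pi,\pi)^{2n}$. Applying (15) and (7) to them gives

$$\Big(\int|z|^{2m}d\nu_{f_b}\Big)^{1/2}\lesssim E_b.\tag{17}$$

Now let $g$ be real with $\|g\|_{C^m}\le1$. Expand $g(b+z)$ at $z=0$ to degree $m-1$ in the local coordinates $\sin z_1,\dots,\sin z_{2n}$. This gives $g_b\in\mathcal V$ with

$$\|g_b\|_\infty\lesssim1,\qquad|g(b+z)-g_b(z)|\lesssim|z|^m\quad\text{for all }z.$$

For $|z|\ge1$ the second estimate holds because both functions are bounded.

Apply (15) to $g_b$ and $f_b$. By (17) and (7), replacing $g_b$ by $g(b+\cdot)$ changes each of the two norms by $O(E_b)$. Since $M_{g(b+\cdot)}f_b=(M_gf)_b$, we obtain

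$$\Big|\|g(b+\cdot)\|_{L^2(\nu_{f_b})}-\|(M_gf)_b\|_\chi\Big|\le\kappa\|(M_gf)_b\|_\chi+O(E_b).$$

The two terms on the left have $L^2(db)$ norms $\|g\|_{L^2(\mu_f)}$ and $\|M_gf\|$. The triangle inequality now proves (3) with $O(\epsilon)$ in place of $\epsilon$. ∎

## C Proof of Theorem 4.1

*Proof.* Lemma 2.6 gives $\|M_gf-F\|\lesssim h\le\epsilon$. Together with (3), this proves (i).

For (ii), consider the masks

$$g_{j_1,\dots,j_K}(x,\xi)=\prod_{k=1}^K\arctan\big(\xi_{j_k}-\partial_{j_k}\phi_k(x)\big),\qquad1\le j_1,\dots,j_K\le n.$$

They have bounded $C^m$ norms and vanish on every ridge. The sum of their squares is at least a constant times $\Delta^2$. Part (i) therefore gives $\int\Delta^2d\mu_f\lesssim\epsilon^2$, and Chebyshev's inequality gives $\mu_f(\{\Delta\ge R\epsilon\})\lesssim R^{-2}$. Finally, $\|\mu_{f+e}-\mu_f\|_{TV}\lesssim L\|e\|$ by robustness. ∎
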